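# Exact correlation clustering with subquadratically many same-cluster queries

Claude

*Autonomous unpublished manuscript*

## Abstract

To de-duplicate a database, one groups its records by the entity they describe. This can be posed as correlation clustering, an NP-hard problem, with help from an expert who answers same-cluster queries. Asking about all pairs of the $n$ records solves the problem, and learning the expert's clustering can require $\Omega(n^2)$ queries. We ask whether an efficient algorithm can match the expert's loss exactly with fewer queries.

We give a deterministic polynomial-time algorithm which, for every graph and every hidden clustering, makes $o(n^2)$ queries and returns a clustering whose loss is no larger. If the hidden clustering is optimal, so is the output. The result holds for every objective that sums a graph invariant over the clusters. Under the randomized Exponential Time Hypothesis, $o(n^2/\log n)$ queries do not suffice. When cluster sizes and the VC-dimension of the graph are bounded, our algorithm needs only $O(n^2/\log^{\gamma}n)$ queries for some $\gamma>0$. For polynomially large edge weights, no $o(n^2)$ bound is possible under an average-case $k$-SUM hypothesis.

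## 1 Introduction

Large databases often hold several records for one person, product or paper. A typical cleaning system joins the records that look alike, and then searches for a clustering that disagrees with the resulting graph on as few pairs as possible. This search is correlation clustering, and it is NP-hard.

Kushagra, Ben-David and Ilyas (2019) asked how much a human expert can help. They modelled the expert as an oracle that reports whether two records share a cluster in an optimal clustering $C^*$. Under the Exponential Time Hypothesis (ETH), they showed that an efficient algorithm needs $\Omega(n)$ queries. This is the right order when clusters have constant size and a constant fraction of the edges lie inside clusters. The graph then has $O(n)$ edges, and one can query them all.

Without these two conditions, querying every edge can cost $\Theta(n^2)$. So can every other way of learning $C^*$. For example, every perfect matching of a balanced complete bipartite graph is an optimal clustering, and identifying the oracle's matching takes $\Omega(n^2)$ queries. But on that graph an optimal clustering can be written down with no queries at all. This suggests a question: *whenever the oracle's clustering is very expensive to learn, is an equally good one easy to compute?*

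We prove that the answer is yes. On every graph, $o(n^2)$ queries and polynomial time suffice to match the oracle's loss, with no additive or multiplicative error (Theorem 7). We also show that the saving cannot be more than logarithmic (Theorem 5), and that it disappears for large weights (Theorem 6).

The algorithm first queries the pairs that are not typical of a regular partition of the graph. The clusters that escape these queries fall into boundedly many types, and their total loss depends only on how many there are of each type. The algorithm then tries to build new clusters in suitable numbers. A few records may obstruct this, and which records do so depends on the unknown numbers. We use linear programming duality either to avoid all obstructions or to find records worth asking about.

### 1.1 Related Work

Correlation clustering is due to Bansal et al. (2004), and Demaine et al. (2006) studied general weights. Ashtiani et al. (2016) introduced the same-cluster framework that we use. Ailon et al. (2018) gave a $(1+\epsilon)$-approximation in this framework, with a number of queries polynomial in $\log n$, $1/\epsilon$ and the number of clusters.

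The closest result is that of Saha and Subramanian (2019). They recover the oracle's optimal clustering with at most $2\,\mathrm{OPT}$ queries, where $\mathrm{OPT}$ is the optimal loss. This bound is quadratic in the worst case, and we know of no earlier $o(n^2)$ bound. They also rule out $o(\mathrm{OPT})$ queries under Gap-ETH. Their lower bound, like that of Kushagra et al., tries all sequences of answers. That method cannot prove a bound superlinear in $n$, because the problem is solvable in time $2^{O(n)}$. Our algorithm shows that $o(\mathrm{OPT})$ queries do suffice when $\mathrm{OPT}=\Theta(n^2)$.

A separate line of work charges for reading the graph; see Garg et al. (2026). Here the graph is given. Gál et al. (1999) recover solutions of NP problems from small parts of solutions, but they transform the instance first.

Regular partitions give additive approximations for dense problems (Frieze and Kannan, 1996). Komlós et al. (1998) combined them with the blow-up lemma to construct spanning subgraphs, and Lemma 12 follows their method. Exact packing algorithms, such as those of Han and Treglown (2020), assume a large minimum degree. We assume nothing about the graph. For bounded VC-dimension we use the partition method of Lovász and Szegedy (2010) and Fox et al. (2019).

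### 1.2 Outline

Section 2 fixes notation. Section 3 defines the problem and states the lower bounds. Section 4 states the main theorem and describes two procedures, which Section 5 combines. Section 6 concludes. The appendices contain the remaining proofs and the published results that we use.

## 2 Preliminaries

Let $G=(X,E)$ be a graph on $n$ points. A clustering $C$ is a partition of $X$, and $m(C)$ is the size of its largest cluster. The correlation loss $L(C)$ counts the non-edges inside clusters and the edges between clusters.

**Definition 1 (Cluster cost).** A cluster cost is a computable, integer-valued function $f$ on graphs that is invariant under isomorphism. We write $f(C)=\sum_{S\in C}f(G[S])$.

If $f$ counts non-edges minus edges, then $L(C)=|E|+f(C)$. Other choices give fixed unequal penalties for the two kinds of error, or the problem of partitioning $G$ into copies of a fixed graph.

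**Definition 2 (Same-cluster oracle; Ashtiani et al., 2016).** On a query $\{x,y\}$, a $C^*$-oracle answers yes if some cluster of $C^*$ contains both points, and no otherwise.

**Definition 3 (Regular pair).** A bipartite graph with sides $A,A'$ and density $p$ is $\eta$-regular if the density between $U\subseteq A$ and $U'\subseteq A'$ differs from $p$ by less than $\eta$ whenever $|U|>\eta|A|$ and $|U'|>\eta|A'|$.

The VC-dimension of a graph is that of its family of neighbourhoods. A randomized clustering algorithm must succeed with probability at least $2/3$ for every valid input and oracle.

## 3 Oracle-Matching Clustering

**Definition 4 (Oracle-matching clustering, OMC).** Fix a cluster cost $f$. Given $G$, an integer $M$ and a $C^*$-oracle with $m(C^*)\le M$, find a clustering $C$ with $m(C)\le M$ and $f(C)\le f(C^*)$.

Taking $M=n$ removes the size restriction. In the promise correlation clustering of Kushagra et al., $C^*$ minimizes $L$, so every solution of OMC is optimal. If the optimum is unique, the solution is $C^*$ itself.

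We first show how much one can hope to save. Both lower bounds are proved in Appendix A.

### 3.1 The saving is at most logarithmic

**Randomized ETH.** For some $\kappa>0$, no bounded-error algorithm decides 3-SAT with $m$ clauses in time $O(2^{\kappa m})$ (Impagliazzo et al., 2001).

**Theorem 5.** *Under randomized ETH, no randomized polynomial-time algorithm solves OMC for the correlation loss with $o(n^2/\log n)$ queries. This holds for every $M\ge4$, even if $C^*$ is optimal and the VC-dimension of $G$ is at most an absolute constant.*

The reduction replaces each node of a small hard instance by $\ell$ copies and $\ell-1$ dummies. The oracle matches the dummies to random copies, and places the hard solution on the copies left over. Finding those copies is expensive.

### 3.2 No saving for large weights

In weighted correlation clustering, each pair has an integer weight, which may be negative. Up to an additive constant, the loss is the total weight of the pairs inside clusters.

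**Average-case $k$-SUM hypothesis.** For every $a$ there is a $k\ge4$ such that no algorithm running in time $O(\ell^a)$ solves the following problem with probability at least $1/2$ for all large $\ell$. Given $k$ lists of $\ell$ independent uniform residues modulo $\ell^{k-3}$, find one entry from each list such that the entries sum to zero.

Brakerski et al. (2021) and Dinur et al. (2021) give evidence for hypotheses of this kind.

**Theorem 6.** *Under this hypothesis, no randomized polynomial-time algorithm finds an optimal weighted correlation clustering with $o(n^2)$ queries to an oracle for an optimal clustering. This holds even for weights of absolute value at most $n^7$.*

## 4 Clustering with Subquadratically Many Queries

**Theorem 7 (Main theorem).** *For every cluster cost $f$, there is a deterministic polynomial-time algorithm that solves OMC with $o(n^2)$ queries.*

The proof applies unchanged when pairs carry labels from any fixed finite set. In particular, it covers bounded integer weights.

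Fix $\epsilon\le1/2$ with $1/\epsilon$ an integer. We give an algorithm that makes at most $12\epsilon n^2$ queries when $n$ is large in terms of $\epsilon$ and $f$. At the end we let $\epsilon$ tend to zero.

The algorithm keeps the points in *atoms*, which are sets known to lie within one cluster of $C^*$. To query two atoms is to query one point of each. To *resolve* an atom is to query one of its points against all other points, and then remove the whole cluster found. This takes fewer than $n$ queries. The remaining points always form a union of clusters of $C^*$.

Fix an order on $X$. The *shape* of an atom is the adjacency matrix of the graph it induces. The *colour* of an ordered pair of atoms consists of their two shapes and the adjacency matrix between them.

Put $k=\epsilon^{-2}$. Let $c$ be the number of possible colours for atoms of at most $k$ points, and put $\delta=1/(kc)$. Let $\eta_0<1$ be the constant of the blow-up lemma (Theorem 17) for $k$ parts and minimum degree $\delta/8$. Set

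$$
\zeta=\frac{\min\{\eta_0^3,\delta\}}{50},\qquad
\theta=\frac{\zeta\epsilon}{5},\qquad
\rho=\frac{\epsilon\delta}{4},\qquad
\eta=\frac1{4k}\min\Big\{\Big(\frac{\zeta\epsilon}{3}\Big)^4,\ \theta\epsilon\rho,\ \epsilon\Big(\frac\delta2\Big)^k\Big\}.
$$

### 4.1 Removing the irregular clusters

We use the following standard form of the algorithmic regularity lemma (see Appendix D).

**Lemma 8.** *There is a $T=T(\eta,c)$ with the following property. Let $A$ be a sufficiently large set of atoms, each with at most $k$ points. In deterministic polynomial time one can find a partition $A=A_0\cup A_1\cup\dots\cup A_t$ with $t\le T$, and a list of at most $\eta t^2$ pairs of classes, such that:*

- *$|A_0|\le\eta|A|$, and the classes $A_1,\dots,A_t$ have a common size $s\le\eta|A|$;*
- *for $i\ge1$, all atoms of $A_i$ have the same shape;*
- *every unlisted pair of distinct classes among $A_1,\dots,A_t$ is $\eta$-regular in every colour.*

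A pair of atoms is *safe* if it joins an unlisted pair of distinct classes among $A_1,\dots,A_t$, and its colour has density at least $\delta$ between those classes.

> **Algorithm 1: Removing the irregular clusters**
>
> Start with singleton atoms, and repeat the following round.
>
> 1. Let $A$ be the set of remaining atoms. If $|A|\le\epsilon n$, resolve them all and output $C^*$.
> 2. Apply Lemma 8, and query every pair that is not safe.
> 3. Split $A$ as evenly as possible into $k$ groups, and query every pair within a group.
> 4. Let $Y$ be the set of atoms that received a yes in this round. If $|Y|\le\epsilon n$, resolve the atoms of $Y\cup A_0$ and stop.
> 5. Otherwise, merge atoms along the yes answers. Resolve every atom that now has more than $k$ points.

Suppose the algorithm stops in Step 4. From then on, we keep its last partition and its atoms fixed.

**Definition 9 (Type).** A type $\tau$ consists of a nonempty set $I_\tau\subseteq\{1,\dots,t\}$ of at most $k$ classes, no two forming a listed pair, and a colour of density at least $\delta$ for each two of these classes. The shapes of these classes must have at most $M$ points in total.

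Atoms in two of these classes are *$\tau$-neighbours* if their pair has the prescribed colour. A *copy* of $\tau$ is a set of pairwise $\tau$-neighbours, one from each class of $I_\tau$.

All copies of $\tau$ induce isomorphic subgraphs of $G$, so they have a common cost $f_\tau$. The number of types is at most a constant $D=D(\epsilon)$.

**Lemma 10.** *Algorithm 1 makes at most $9\epsilon n^2$ queries. If it stops in Step 4, every remaining cluster of $C^*$ is a copy of a type.*

*Proof.* At most $3\eta n^2$ pairs meet $A_0$, lie within a class, or join a listed pair of classes. At most $c\delta n^2/2=n^2/(2k)$ further pairs have a colour of density below $\delta$. Step 3 queries at most $n^2/(2k)$ pairs. So Steps 2 and 3 use at most $2\epsilon^2n^2$ queries per round.

Step 5 lowers the number of atoms by at least $\epsilon n/2$, so there are at most $3/\epsilon$ rounds. Over all rounds, Step 5 resolves at most $n/k\le\epsilon n$ atoms. The last round resolves at most $2\epsilon n$ atoms. The total is at most $9\epsilon n^2$ queries.

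A cluster that remains received no yes in the last round. Hence its atoms lie in different groups, so there are at most $k$ of them. They also avoid $A_0$, and all their pairs are safe. ∎

### 4.2 Building clusters from their counts

Let $R_i\subseteq A_i$ be the set of remaining atoms of class $i$. The *census* $x^*$ records how many remaining clusters of $C^*$ have each type. It satisfies

$$x\ge0,\qquad \sum_{\tau:\,i\in I_\tau}x_\tau=|R_i|\quad(1\le i\le t).\tag{1}$$

An integer solution of (1) need not come from a clustering, because some atoms may lack the required neighbours. We measure this obstruction against *snapshots* $S_i$, which are recent values of $R_i$. We will maintain the conditions

$$R_i\subseteq S_i\subseteq A_i,\qquad |S_i\setminus R_i|\le\rho s,\qquad\text{each of }R_i,S_i\text{ is empty or has size at least }\epsilon s.\tag{2}$$

**Definition 11 (Weak atom).** An atom $a\in A_i$ is weak for $\tau$ if $i\in I_\tau$ and, for some $j\in I_\tau\setminus\{i\}$, it has fewer than $\delta|S_j|/2$ $\tau$-neighbours in $S_j$. Put

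$$b_a(x)=\sum_{\tau:\ a\text{ is weak for }\tau}x_\tau .$$

Regularity gives the following fact for distinct $i,j\in I_\tau$.

> $(*)$ If $S\subseteq A_j$ and $|S|>\eta s$, then at most $\eta s$ atoms of $A_i$ have fewer than $\delta|S|/2$ $\tau$-neighbours in $S$.

So each class contains at most $k\eta s$ atoms that are weak for a given type. However, the number of types can be far larger than $1/\eta$, and every atom may be weak for some type. We therefore cannot afford to resolve all weak atoms. The next lemma, proved in Appendix B, shows that this is unnecessary.

**Lemma 12.** *Assume (2). Let $x$ be an integer solution of (1) such that $b_a(x)\le2\theta s$ for every remaining atom $a$. Then the remaining atoms can be partitioned into $x_\tau$ copies of each type $\tau$, in deterministic polynomial time and with no queries.*

## 5 Time and query complexity of OMC

The clusters removed by Algorithm 1 go directly to the output. In this section, $C^*$ and all other clusterings are restricted to the points left by Algorithm 1.

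The algorithm keeps the best clustering $\hat C$ found so far. Let $F$ be the total cost of the clusters removed since Algorithm 1 stopped. The count vectors that would improve on $\hat C$ lie in the polytope

$$P=\Big\{x:\ x\text{ satisfies (1) and }\ F+\sum_\tau f_\tau x_\tau\le f(\hat C)-1\Big\}.$$

By Theorem 18, there is a constant $\Gamma=\Gamma(\epsilon,f)$ with the following property. If $P$ has an integer point, then every point of $P$ is within $\ell_\infty$-distance $\Gamma$ of an integer point of $P$.

The *profile* of an atom consists of its class and the set of types for which it is weak. There are at most $K=T2^D$ profiles. All atoms of a profile $p$ have the same function $b_a$, which we denote by $b_p$.

> **Algorithm 2: Improve or resolve**
>
> Start with $\hat C$ equal to the clustering into single points. On stopping, output $\hat C$.
>
> 1. While some class has $0<|R_i|<\epsilon s$, resolve all its remaining atoms. Then set $S_i=R_i$ for each class that has no snapshot or has $|S_i\setminus R_i|>\rho s$.
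> 2. If some profile has between $1$ and $K-1$ remaining atoms, resolve them and go to Step 1.
> 3. If $P$ is empty, stop. Otherwise find $y\in P$ minimizing $\max_a b_a(y)$. The maximum is over the remaining atoms, and is $0$ if there are none.
> 4. If the minimum is at most $\theta s$, search for an integer point of $P$ within distance $\Gamma$ of $y$. If there is none, stop. Otherwise apply Lemma 12 to it. Replace $\hat C$ by the resulting copies together with the removed clusters, and go to Step 3.
> 5. If the minimum exceeds $\theta s$, use duality to find a distribution $\pi$ on the profiles present such that $\sum_p\pi_pb_p(x)>\theta s$ for all $x\in P$. Form a *batch* $Z$ with $\lceil K\pi_p\rceil$ remaining atoms of each profile $p$. If the batches formed so far, including $Z$, contain more than $\epsilon n$ atoms, stop. Otherwise resolve the atoms of $Z$ and go to Step 1.

*Proof of Theorem 7.*

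**The steps are well defined.** Step 1 ensures (2). The integer point $x$ in Step 4 has $b_a(x)\le\theta s+D\Gamma$. This is at most $2\theta s$ for large $n$, since $s\ge\epsilon n/(2T)$. So Lemma 12 applies. The new clustering respects the bound $M$ and is strictly cheaper than the old one.

In Step 5, every profile present has at least $K$ atoms, so the batch exists. We have $|Z|\le2K$, and hence

$$\sum_{a\in Z}b_a(x)\ \ge\ K\theta s\ \ge\ \frac{\theta s}{2}|Z|\qquad\text{for every }x\in P.\tag{3}$$

**Queries.** Step 1 empties each class at most once, so it resolves at most $t\epsilon s\le\epsilon n$ atoms. Each class has at most $2/\rho$ snapshots. While no snapshot changes, the profiles are fixed, and each triggers Step 2 at most once. So Step 2 resolves at most $2TK^2/\rho\le\epsilon n$ atoms. Step 5 resolves at most $\epsilon n$ atoms. Together with Lemma 10, this gives at most $12\epsilon n^2$ queries.

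**Correctness.** Suppose that $f(\hat C)>f(C^*)$ when the algorithm stops. This inequality then held throughout the run, so the current census $x^*$ was always an integer point of $P$. The algorithm therefore did not stop in Step 3 or Step 4. It stopped in Step 5, having formed disjoint batches with more than $\epsilon n$ atoms in total.

Let $x^0$ be the census at the start of Algorithm 2. Resolving only removes clusters, so $x^*\le x^0$ coordinatewise at all times. Let $W_\tau$ be the set of atoms that are weak for $\tau$ at some time during the run. Apply (3) to each batch, with the census at the time the batch was formed, and sum. This gives

$$\sum_\tau x^0_\tau|W_\tau|>\frac{\theta\epsilon}{2}\,sn.$$

On the other hand, applying $(*)$ to every nonempty snapshot gives $|W_\tau|\le|I_\tau|\cdot k\cdot(2/\rho)\cdot\eta s$. Since $\sum_\tau x^0_\tau|I_\tau|\le n$, we get

$$\sum_\tau x^0_\tau|W_\tau|\le\frac{2k\eta}{\rho}\,sn\le\frac{\theta\epsilon}{2}\,sn.$$

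This is a contradiction. Hence $f(\hat C)\le f(C^*)$.

**Running time.** Every cluster handled by Algorithm 2 has at most $k^2$ points. So $|f(\hat C)|=O(n)$ throughout, and Step 4 improves $\hat C$ at most $O(n)$ times. Every return to Step 1 removes an atom. The linear programs have a bounded number of variables, and the search in Step 4 examines at most $(2\Gamma+1)^D$ points.

Only constant factors in these bounds depend on $\epsilon$, and all the constants are effective. So there is a computable function $g$ such that, for $n\ge g(\epsilon)$, the analysis applies and the running time is $n^{O(1)}$ with an absolute exponent.

Given an input, spend $n$ steps computing $g(1/2),g(1/3),\dots$, and use the smallest $\epsilon$ found with $g(\epsilon)\le n$. If none is found, query all pairs. Then $\epsilon\to0$ as $n\to\infty$, and the number of queries is $o(n^2)$. ∎

### 5.1 Graphs of bounded VC-dimension

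Because of the regularity lemma, the saving in Theorem 7 grows extremely slowly. Graphs used in de-duplication often have more structure. For example, joining the points of $\mathbb R^p$ that lie within a given distance produces a graph of VC-dimension $O(p)$.

**Theorem 13.** *Fix $M$, $v$ and a cluster cost $f$. There is a $\gamma>0$ such that, on graphs of VC-dimension at most $v$, OMC can be solved in deterministic polynomial time with $O(n^2/\log^\gamma n)$ queries.*

The proof is in Appendix C. For the correlation loss, fixed $M\ge4$ and sufficiently large fixed $v$, Theorems 5 and 13 show that the polynomial-time query complexity is $n^2/(\log n)^{\Theta(1)}$ under randomized ETH.

## 6 Conclusion

A polynomial-time algorithm can match the loss of any hidden clustering after asking about a vanishing fraction of the pairs, even when these queries are too few to identify that clustering. Under the stated hypotheses, the saving is at most logarithmic, and it is lost for large weights.

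Two questions remain. We do not know whether $O(n^2/\log n)$ queries always suffice. Also, our lower bounds use instances with many optimal clusterings, so a larger saving may be possible when the optimum is unique.

## References

- Ailon, N., Bhattacharya, A., and Jaiswal, R. (2018). Approximate correlation clustering using same-cluster queries. *LATIN*.
- Alon, N., Duke, R., Lefmann, H., Rödl, V., and Yuster, R. (1994). The algorithmic aspects of the regularity lemma. *Journal of Algorithms*, 16.
- Ashtiani, H., Kushagra, S., and Ben-David, S. (2016). Clustering with same-cluster queries. *NIPS*.
- Bansal, N., Blum, A., and Chawla, S. (2004). Correlation clustering. *Machine Learning*, 56.
- Brakerski, Z., Stephens-Davidowitz, N., and Vaikuntanathan, V. (2021). On the hardness of average-case $k$-SUM. *RANDOM*.
- Cook, W., Gerards, A., Schrijver, A., and Tardos, É. (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34.
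- Demaine, E., Emanuel, D., Fiat, A., and Immorlica, N. (2006). Correlation clustering in general weighted graphs. *Theoretical Computer Science*, 361.
- Dinur, I., Keller, N., and Klein, O. (2021). Fine-grained cryptanalysis: tight conditional bounds for dense $k$-SUM and $k$-XOR. *FOCS*. arXiv:2111.00486.
- Fox, J., Pach, J., and Suk, A. (2019). Erdős–Hajnal conjecture for graphs with bounded VC-dimension. *Discrete & Computational Geometry*, 61.
- Frieze, A. and Kannan, R. (1996). The regularity lemma and approximation schemes for dense problems. *FOCS*.
- Gál, A., Halevi, S., Lipton, R., and Petrank, E. (1999). Computing from partial solutions. *CCC*.
- Garg, S., He, S., and Papakonstantinou, P. (2026). Query lower bounds for correlation clustering under memory constraints. *ITCS*.
- Han, J. and Treglown, A. (2020). The complexity of perfect matchings and packings in dense hypergraphs. *Journal of Combinatorial Theory B*, 141.
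- Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.
- Komlós, J., Sárközy, G., and Szemerédi, E. (1998). An algorithmic version of the blow-up lemma. *Random Structures & Algorithms*, 12.
- Kushagra, S., Ben-David, S., and Ilyas, I. (2019). Semi-supervised clustering for de-duplication. *AISTATS*. arXiv:1810.04361.
- Lovász, L. and Szegedy, B. (2010). Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer.
- Saha, B. and Subramanian, S. (2019). Correlation clustering with same-cluster queries bounded by optimal cost. *ESA*. arXiv:1908.04976.

## A Lower bounds in the presence of an oracle

**Lemma 14.** *Let $\sigma$ be a uniformly random bijection between two sets of size $\ell$. A deterministic procedure that asks at most $q$ distinct questions of the form "is $\sigma(a)=b$?" receives at most $30q/\ell$ yes answers in expectation.*

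*Proof.* The positions of the first $j$ yes answers determine the run up to the last of them. They therefore determine $j$ pairs that must belong to $\sigma$. So the probability of at least $j$ yes answers is at most

$$\binom qj\frac{(\ell-j)!}{\ell!}\le\Big(\frac{eq}{j}\Big)^j\Big(\frac e\ell\Big)^j=\Big(\frac z{2j}\Big)^j,\qquad z=\frac{2e^2q}{\ell}.$$

The probabilities with $1\le j\le z$ sum to at most $z$. For $j>z$ the bound is at most $z2^{-j}$. The expectation is thus at most $2z\le30q/\ell$. ∎

A procedure that identifies $\sigma$ can confirm it with $\ell$ more questions. Hence identifying a random perfect matching takes $\Omega(\ell^2)$ queries, as claimed in the introduction.

A *bin* consists of $\ell\ge2$ *copies* and $\ell-1$ *dummies*. A *filling* matches the dummies to distinct copies. The unmatched copy is the *hole*.

Take $r\ge2$ bins and random variables $\omega$ and $h=(h_1,\dots,h_r)$, where $h_u$ is a copy in bin $u$. Consider a deterministic procedure that sees $\omega$. It asks at most $q$ questions about whether a copy and a dummy are matched, and it names at most $q$ pairs of copies. In the *true run*, the fillings are uniform subject to having holes $h$. In the *blank run*, they are uniform and independent of $(\omega,h)$.

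**Lemma 15.** *Suppose that for all $u\ne v$, replacing $h_u,h_v$ by fresh uniform copies changes the law of $(\omega,h_u,h_v)$ by at most $\nu$ in total variation. Then the two runs can be coupled so that, except with probability $O(r^2(q/\ell^2+\nu))$, they coincide and name no pair $\{h_u,h_v\}$.*

*Proof.* Draw the blank fillings, with holes $g_u$. If $g_u\ne h_u$, move the dummy of $h_u$ to $g_u$. For fixed $h_u$, this is a bijection from all fillings to pairs consisting of a filling with hole $h_u$ and a copy $g_u$. So it produces the true fillings, and $g$ is uniform and independent of the true run.

At the first question with different answers, either the blank run receives a yes at some $h_u$, or the true run receives a yes at some $g_u$. By Lemma 14, each run receives $O(q/\ell)$ yes answers in a given bin in expectation. For fixed $u$, the two events therefore have probabilities at most $O(q/\ell^2)+\nu$ and $O(q/\ell^2)$. The blank run names a given pair $\{h_u,h_v\}$ with probability at most $q/\ell^2+\nu$. A union bound finishes the proof. ∎

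### A.1 Proof of Theorem 5

**Perfect clusterings.** Take a bipartite graph whose nodes have weight 1 or 2. Replace each node of weight 2 by two adjacent points, called twins, and each other node by one point. Join all points of adjacent nodes.

For a set $S$ of points, let $\lambda(S)$ be the number of left points minus the number of right points. Let $\mu(S)$ count its non-adjacent left–right pairs, and let $\mathrm{tw}(S)$ count its twin pairs. The number of edges minus non-edges in $S$ equals

$$2\,\mathrm{tw}(S)-2\mu(S)+\tfrac12\big(|S|-\lambda(S)^2\big).$$

Hence $L(C)\ge|E|-2\,\mathrm{tw}(X)-n/2$. Equality holds exactly when no twins are separated and every cluster has $\lambda=\mu=0$. Call such a clustering *perfect*. Its clusters are complete bipartite sets of nodes with equal weight on both sides. If a perfect clustering exists, the optimal clusterings are exactly the perfect ones.

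**The base graph.** Take an instance of 3-dimensional matching on sets $W_1,W_2,W_3$ of equal size, in which every element lies in between one and six triples. Under randomized ETH, such instances need time exponential in the number of triples. This follows from the linear-size reduction in Appendix A of Kushagra et al. (2019).

The right nodes of the base graph are the triples, each of weight 2. Each element of $W_2\cup W_3$ is a left node of weight 1, adjacent to its triples. An element of $W_1$ that lies in $j$ triples contributes $j-1$ left nodes of weight 2, called collectors, each adjacent to those $j$ triples. The graph has degree at most 7, and its number of nodes $N$ is linear in the number of triples.

A perfect matching gives a perfect clustering $C_0$. Group each chosen triple with its two elements from $W_2\cup W_3$, and pair the other triples with collectors.

Conversely, a cluster of a perfect clustering contains at most one element from each of $W_2$ and $W_3$. By parity, it contains both or neither. Delete each collector together with a triple of its cluster. Exactly one triple remains at each element of $W_1$, and the remaining triples cover $W_2\cup W_3$ exactly once.

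**The graph $G$.** Replace each base node $u$ by a bin whose copies and dummies all have the weight of $u$. Put the copies on the side of $u$ and the dummies on the other side. Join the dummies of $u$ to all copies of $u$, and join all copies of adjacent base nodes.

Given $C_0$, any fillings give a perfect clustering of $G$: use the matched pairs, and group the holes according to $C_0$. Its clusters have at most four points.

Conversely, suppose a cluster of a perfect clustering of $G$ contains a dummy of $u$. Its other side then consists of copies of $u$. Deleting the dummy and one such copy preserves balance and completeness. After all dummies have been deleted in this way, a perfect clustering of the base graph remains.

Call the copies of a bin, or the dummies of a bin, a block. Every neighbourhood in $G$ consists of at most eight blocks and at most one further point. The neighbourhoods therefore have at most $(z+1)^9$ traces on any $z$ points, so the VC-dimension is bounded.

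**Simulating the oracle.** Suppose that $\mathcal A$ contradicts the theorem. Fix a small $\kappa>0$ and take $\ell=2^{\lceil\kappa N\rceil}$. Since $\ell\le n\le4N\ell$, we have $n^2/\log_2n\le16N\ell^2/\kappa$. For large $N$, therefore, $\mathcal A$ makes at most $\kappa^2N\ell^2$ queries.

Suppose $C_0$ exists, and define the oracle by $C_0$ and independent uniform fillings. Call two base nodes *close* if their distance is at most two, and call their pair of holes *critical*. There are $O(N)$ critical pairs. The fillings alone determine the answer on every other pair.

Fix close nodes $u,v$. Let $U$ be the union of their clusters in $C_0$, so $|U|\le6$. Condition on the coins of $\mathcal A$ and on the fillings outside $U$. Only the queries *inside* $U$, with both points in bins of $U$, depend on the remaining fillings.

Consider the procedure that runs $\mathcal A$ for its first $\kappa\ell^2$ queries inside $U$. Whenever such a query involves two distinct copies, the procedure names the pair and answers no. It agrees with the real run until it first names two holes. By Lemma 15 with $\nu=0$, the critical pair of $u,v$ occurs among these queries with probability $O(\kappa)$.

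The base graph has bounded degree, so each query is inside $U$ for only $O(1)$ close pairs. Hence only $O(\kappa N)$ close pairs receive more than $\kappa\ell^2$ queries inside their set $U$. It follows that the expected number of critical pairs queried is at most $c_0\kappa N$, for an absolute constant $c_0$. By Markov's inequality, with probability at least $1/3$, $\mathcal A$ succeeds and queries at most $3c_0\kappa N$ critical pairs.

Now run $\mathcal A$ without an oracle, stopping at its time bound. Draw the fillings, and toss one fair coin for the answer on each critical pair. If $C_0$ exists, this finds a perfect clustering with probability at least $2^{-3c_0\kappa N}/3$. Otherwise there is none to find. Repetition decides the matching instance in time $2^{O(\kappa N)}$, where the implied constant does not depend on $\kappa$. For small $\kappa$, this contradicts randomized ETH. ∎

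### A.2 Proof of Theorem 6

**The instances.** Write each residue as a vector of $k-3$ digits in base $\ell$. A *target* is a vector $y$ with $y_j=\ell c_{j+1}-c_j$ for $0\le j<k-3$, where $c_0=0$ and each carry $c_j$ lies in $\{0,\dots,k-1\}$. There are at most $k^k$ targets. A choice of $k$ residues sums to zero exactly when their digit vectors sum to a target.

For each target $y$ we build an instance with $k$ bins, so $n=k(2\ell-1)$. The copies of bin $u$ are the entries of list $u$. Let $z_a$ be the digit vector of entry $a$, with $y$ subtracted if $a$ is in the first list. Put

$$\phi(a,b)=2(k-1)\langle z_a,z_b\rangle+\|z_a\|^2+\|z_b\|^2,\qquad B=1+\max|\phi|=O_k(\ell^2).$$

The weights are as follows.

- Copies $a,b$ in different bins have weight $\phi(a,b)-B$, which lies in $(-2B,0)$.
- A copy and a dummy of the same bin have weight $-n^2B$.
- All other pairs have weight $n^4B$, which is at most $n^7$ for large $\ell$.

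One pair of the last kind outweighs all negative weights, so no optimal cluster contains such a pair. One copy–dummy pair outweighs all pairs of copies from different bins, so an optimal clustering matches every dummy. The $k$ holes $h_u$ have negative weights between them, so they form one cluster. Its weight is

$$(k-1)\Big\|\sum_uz_{h_u}\Big\|^2-\binom k2B.$$

Thus, if some solution has target $y$, the optimal clusterings correspond exactly to the fillings whose holes form a solution with that target.

**Planting a solution.** Choose $h$ uniformly, and draw the lists $\omega$ uniformly subject to $h$ being a solution. Condition on $h_u$ and $h_v$. The density of $\omega$ relative to uniform lists is then $J/\ell$, where $J$ counts the solutions through $h_u$ and $h_v$.

For uniform lists, $J$ is a sum of $\ell^{k-2}$ pairwise independent indicators, each of mean $\ell^{-(k-3)}$. So $\mathbf E|J/\ell-1|\le\ell^{-1/2}$. Hence $\omega$ is within $\ell^{-1/2}$ of uniform, and Lemma 15 applies with $\nu=\ell^{-1/2}$.

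**Simulating the oracle.** Suppose that $\mathcal A$ contradicts the theorem. Run it on the instance of every target. Answer copy–dummy queries from the fillings, answer no to all other queries, and name each queried pair of copies.

In the true run, consider the instance whose target is that of $h$. Until two holes are named, its answers are those of an optimal clustering. By Lemma 15, the blank run therefore finds a solution with probability at least $2/3-o(1)$. The blank run does not use $h$, so it also succeeds with probability at least $2/3-o(1)$ on uniform lists. The exponent of its running time does not depend on $k$. This contradicts the hypothesis. ∎

## B Building clusters from their counts

*Proof of Lemma 12.* Ignore the empty classes and the types with $x_\tau=0$. Call $\tau$ *small* if $x_\tau\le\theta s/D$, and *large* otherwise. We construct the small types greedily, distribute the other atoms at random, and then repair the distribution. Implied constants may depend on $\epsilon$.

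**Small types.** These use at most $\theta s$ atoms of each class, so at least $\epsilon s/2$ atoms of each class are always available. To build one copy of $\tau$, keep a candidate set in each class of $I_\tau$, initially all its available atoms. Treat the classes in turn. Choose a candidate whose $\tau$-neighbours form at least a $\delta/2$ fraction of every later candidate set, and restrict those sets to its neighbours.

The candidate sets always have size at least $(\delta/2)^k\epsilon s/2\ge2k\eta s$. By $(*)$, at most $k\eta s$ choices are excluded, so the construction succeeds. Let $R_i'$ be what remains of $R_i$ after all small types are built. Then $|R_i'|\ge\epsilon s/2$, and $|R_i'|$ is the sum of $x_\tau$ over the large types with $i\in I_\tau$.

**Random distribution.** Each atom of $R_i'$ chooses a large type $\tau$ with $i\in I_\tau$, with probability $x_\tau/|R_i'|$. Make these choices 8-wise independent, by evaluating a random polynomial of degree at most 7 over a prime field of order between $n$ and $2n$. Rounding changes each probability by $O(1/n)$.

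Let $U_{\tau,i}$ be the set of atoms of $R_i'$ that chose $\tau$. For distinct $i,j\in I_\tau$, let $p$ be the density of $\tau$-neighbours between $A_i$ and $A_j$. Put $H(a,b)=\mathbf 1[a,b\text{ are }\tau\text{-neighbours}]-p$, and

$$Q(U,U')=\sum_{a,a'\in U}\ \sum_{b,b'\in U'}H(a,b)H(a,b')H(a',b)H(a',b').$$

We claim that, with probability $1-o(1)$, the following hold for all large $\tau$, all $i\in I_\tau$ and all $j\in I_\tau\setminus\{i\}$.

1. The size of $U_{\tau,i}$ is within $\zeta x_\tau/2$ of $x_\tau$.
2. At most $\zeta x_\tau$ atoms of $U_{\tau,i}$ are weak for $\tau$.
3. Every atom of $R_i'$ that is not weak for $\tau$ has at least $\delta x_\tau/5$ $\tau$-neighbours in $U_{\tau,j}$.
4. $Q(U_{\tau,i},U_{\tau,j})\le65\eta\epsilon^{-4}x_\tau^4$.

Up to $O(1)$, the expectation in item 1 is $x_\tau$, and the expectation in item 2 is at most $2k\eta x_\tau/\epsilon\le\zeta x_\tau/2$. By (2), an atom as in item 3 has at least $\delta|S_j|/2-\rho s\ge\delta|R_j|/4$ neighbours in $R_j$. At most $\theta s$ of them were used by small types. So the expectation in item 3 is at least $(\delta/4-\theta/\epsilon)x_\tau-O(1)$, and $\delta/4-\theta/\epsilon>\delta/5$.

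Items 1–3 concern $O(s)$ sums, each with fourth central moment $O(s^2)$. A failure requires a deviation of $\Omega(s)$. The total probability of failure is thus $O(1/s)$.

For item 4, regularity gives $|\sum_{U\times U'}H|\le\eta s^2$ for all $U\subseteq A_i$ and $U'\subseteq A_j$. Splitting into positive and negative parts, we get $|\sum_{a,b}\varphi(a)\psi(b)H(a,b)|\le4\eta s^2$ whenever $|\varphi|,|\psi|\le1$. Applying this for each fixed $a',b'$ gives $Q(R_i',R_j')\le4\eta s^4$. Therefore

$$\mathbf E\,Q(U_{\tau,i},U_{\tau,j})=\frac{x_\tau^4\,Q(R_i',R_j')}{|R_i'|^2|R_j'|^2}+O(s^3)\le64\eta\epsilon^{-4}x_\tau^4+O(s^3).$$

Terms on disjoint sets of atoms are independent, so the variance is $O(s^7)$. Chebyshev's inequality proves the claim.

The sample space has $O(n^8)$ points, and items 1–4 can be tested in polynomial time. We find a good point by trying them all.

The quantity $Q(U_{\tau,i},U_{\tau,j})$ is the sum of the fourth powers of the singular values of $H$ restricted to $U_{\tau,i}\times U_{\tau,j}$. So for all $U\subseteq U_{\tau,i}$ and $U'\subseteq U_{\tau,j}$,

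$$\Big|\sum_{U\times U'}H\Big|\le\sqrt{|U||U'|}\;\frac{(65\eta)^{1/4}x_\tau}{\epsilon}\le\frac{3\eta^{1/4}}{\epsilon}x_\tau^2\le\zeta x_\tau^2.\tag{4}$$

**Repair.** Class $i$ must fill $x_\tau$ places for each large type $\tau$ with $i\in I_\tau$. Fill $\lfloor(1-2\zeta)x_\tau\rfloor$ of them with atoms of $U_{\tau,i}$ that are not weak for $\tau$. Items 1 and 2 make this possible.

The class now has equally many free atoms and open places, at least $2\zeta|R_i'|\ge\zeta\epsilon s$ of each. Allow an atom to take a place if it is not weak for the type of that place. An atom $a$ is barred from at most $b_a(x)\le2\theta s$ places, and a place bars at most $k\eta s$ atoms. Both numbers are below $\zeta\epsilon s/2$. By Hall's theorem, the free atoms can be matched to the open places.

We obtain sets $V_{\tau,i}$ of size exactly $x_\tau$ that contain no atom weak for $\tau$. Each arises from $U_{\tau,i}$ by at most $3\zeta x_\tau$ deletions and at most $3\zeta x_\tau$ insertions.

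By item 3, all degrees between $V_{\tau,i}$ and $V_{\tau,j}$ are at least $(\delta/5-3\zeta)x_\tau\ge\delta x_\tau/8$. By (4), the sum of $H$ over any rectangle in $V_{\tau,i}\times V_{\tau,j}$ has absolute value at most $7\zeta x_\tau^2$. So subsets larger than $\eta_0x_\tau$ have density within $7\zeta/\eta_0^2<\eta_0/2$ of $p$, and the pair is $\eta_0$-regular.

Theorem 17 now partitions $\bigcup_{i\in I_\tau}V_{\tau,i}$ into $x_\tau$ copies of $\tau$. If $|I_\tau|=1$, the atoms themselves are the copies. ∎

## C Graphs of bounded VC-dimension

*Proof of Theorem 13.* Use $k=M$ and $\delta=1/2$, and define the other parameters as before. Every cluster has at most $M$ atoms and every atom has at most $M$ points, so we omit Step 3 of Algorithm 1. Now $c$, $\eta_0$ and $\zeta$ do not depend on $\epsilon$, and $1/\eta$ is polynomial in $1/\epsilon$. We replace Lemma 8 by a partition with polynomially many classes.

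The *row* of an atom $a$ lists the colours of $(a,b)$ for all $b\in A$. Put $\xi=\eta^4/8$. Greedily choose a maximal family of rows, any two of which differ in more than a $\xi$ fraction of the positions. Let $J$ be its size.

A random sample of $z=\lceil2\xi^{-1}\ln J\rceil$ atoms distinguishes these rows with positive probability. By Sauer's lemma, there are $O((Mz+1)^{vM})$ distinct rows on any $z$ atoms. Hence $J$ is polynomial in $1/\xi$.

Assign each atom to a nearest chosen row. This gives $J$ cells of diameter at most $2\xi$. Atoms of different shapes have rows that differ everywhere, so each cell has a single shape. Cut the cells into classes of size $s=\lfloor\eta|A|/J\rfloor$, and put the leftovers in $A_0$. Then $|A_0|\le\eta|A|$ and $t\le2J/\eta$.

Choose two classes $A_i,A_j$ independently and uniformly. Then choose $a,a'\in A_i$ and $b,b'\in A_j$ independently and uniformly. Comparing through $(a',b)$ shows that $(a,b)$ and $(a',b')$ have different colours with probability at most $8\xi$. The probability that two independent colours agree is at most the largest colour density. By Markov's inequality, all but $\eta t^2$ pairs of classes therefore have a colour of density at least $1-\eta^3$.

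List the exceptional pairs. Every other pair of classes is $\eta$-regular in every colour, and at most an $\eta^3$ fraction of its pairs of atoms are unsafe. So Step 2 of Algorithm 1 uses at most $4\eta n^2\le2\epsilon^2n^2$ queries per round. The rest of the analysis is unchanged.

Now $T$ and $D$ are polynomial in $1/\epsilon$, and the costs $f_\tau$ are bounded. So $K$, $\Gamma$ and $(2\Gamma+1)^D$ are at most $2^{\mathrm{poly}(1/\epsilon)}$. The implied constants in Appendix B are polynomial in $1/\epsilon$. We may thus take $g(\epsilon)=2^{(1/\epsilon)^b}$ for some constant $b$. Choosing $1/\epsilon=\lfloor(\log_2n)^{1/b}\rfloor$ proves the theorem with $\gamma=1/b$. ∎

## D Technical lemmas and theorems

**Theorem 16 (Alon et al., 1994).** *Let $2s^{-1/4}<\eta<1/16$. Given a bipartite graph with two sides of size $s$, a deterministic polynomial-time algorithm either certifies that it is $\eta$-regular, or finds a subset of each side, of size at least $\eta^4s/16$, such that the density between the subsets differs from that of the graph by at least $\eta^4$.*

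Lemma 8 follows by the usual refinement argument from the same paper. Start with small equal classes, each of a single shape. Test every colour on every pair of classes, and list the pairs for which some test returns subsets. While more than $\eta t^2$ pairs are listed, refine along those subsets and cut the parts into equal classes again. The mean square density, summed over the colours, is at most 1. Each refinement raises it by an amount depending only on $\eta$, so there are boundedly many refinements.

**Theorem 17 (Algorithmic blow-up lemma for cliques; Komlós et al., 1998).** *For all $k$ and $\delta'>0$ there is an $\eta_0>0$ with the following property. Let $V_1,\dots,V_r$ be disjoint sets of a common size $N$, where $2\le r\le k$. Suppose that every two of them span an $\eta_0$-regular bipartite graph of minimum degree at least $\delta'N$. Then their union can be partitioned into $N$ cliques, each with one vertex in every $V_i$. The partition can be found in deterministic polynomial time, with an absolute exponent.*

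**Theorem 18 (Proximity; Cook et al., 1986).** *Let $P=\{x\in\mathbb R^D:Bx\le b\}$, where $B$ is an integer matrix whose square subdeterminants have absolute value at most $\Delta$. If $P$ contains an integer point, then for every $y\in P$ there is an integer point $x\in P$ with $\|x-y\|_\infty\le D\Delta$.*

This is their proximity theorem applied to the zero objective, for which every feasible point is optimal.
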